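\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{mycor}[mythm]{Corollary}
\theoremstyle{definition}
\newtheorem{myex}[mythm]{Example}
\newtheorem{myremark}[mythm]{Remark}

\newcommand{\introsection}[1]{\vspace{3mm}\emph{#1}.---}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\drv}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Optimal Finite-Output Approximation of Channel Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

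\begin{document}
\maketitle

\begin{abstract}
We study the worst-case loss of capacity when the countable output of a memoryless channel, without input cost constraints, is quantized optimally to $M$ letters. Instead of bounding an alphabet size, we assume that the envelope $\sup_x W(y|x)$ has sum at most $S$. For fixed $S>1$ and $M\to\infty$ the worst-case loss is asymptotic to $\frac{\kappa}{2}(S-1)\frac{\ln\ln M}{\ln M}$, where $\kappa\approx0.5802$ is an extremal constant of the Poisson distribution. For $S\ge3$ and all $M\le \e^S$ we determine the loss up to $O(\ln\ln S)$ by solving a pricing problem. In particular, over all channels with $N$ inputs, the worst-case loss with $N$ output letters is $(1/\e+o(1))\ln N$, and it stays at this level for up to $\exp(N^{o(1)})$ letters. If the $k$-th powers of the envelope have bounded sum for some $k<1$, the worst-case loss is $\Theta(M^{1-1/k})$ and truncation attains this order. For channels on an interval with a bounded Lipschitz constant in total variation, it is $\Theta(1/\ln M)$.
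\end{abstract}

\section{Introduction}
A memoryless channel $W$ assigns to each letter $x$ of an input alphabet $\X$ a distribution $W_x=W(\cdot|x)$ on an output alphabet $\Y$. In this article $\X$ is an arbitrary set and $\Y$ is finite or countable. The capacity is given by Shannon's formula \cite{shannon48}
\begin{equation*}
C(W)=\sup_p I(p,W),\qquad I(p,W):=\sum_x p_x\,D(W_x\|pW),
\end{equation*}
where $p$ ranges over the finitely supported distributions on $\X$ and $pW:=\sum_xp_xW_x$.

A numerical method, like a digital receiver, can only handle finitely many output letters. Sutter, Sutter, Mohajerin Esfahani and Lygeros \cite{sutter15} therefore cut the alphabet $\Y=\mathbb{N}_0$ down to its first $M$ letters and spread the remaining probability evenly over them. They show that for every $k\in(0,1)$ this changes the mutual information by at most
\begin{equation}\label{eq:source}
\frac{2}{\e(1-k)}\Big[M^{1-k}R_1(M)^k+R_k(M)\Big]\ \text{nats},\qquad R_k(M):=\sum_{y\ge M}f(y)^k,
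\end{equation}
where $f(y):=\sup_xW(y|x)$ is the \emph{envelope} of the channel. Their polynomial tail assumption says that
\begin{equation*}
S_k(W):=\sum_{y\in\Y}f(y)^k
\end{equation*}
is finite for some $k<1$.

The bound \eqref{eq:source} diverges at $k=1$, which is the most natural exponent. The quantity $S_1(W)$ is the Shtarkov sum \cite{shtarkov87}, and its logarithm is the maximal leakage \cite{issa20}, an upper bound on $C(W)$. Summability of the envelope is also the condition for finite redundancy in universal coding of envelope classes \cite{boucheron09}. Moreover, $S_1(W)\le|\X|$. Truncation cannot give any rate in terms of $S_1$. Splitting each output letter into many equiprobable copies changes neither $S_1$ nor $C$, but it makes any $M$ letters negligible. One has to merge letters instead of discarding them.

This raises the question of how many output letters are needed when they may be formed in the best possible way. For a quantizer $Q:\Y\to\{1,\dots,M\}$, let $QW$ be the channel with output $Q(Y)$. Define
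\begin{equation*}
C_M(W):=\sup_QC(QW),\qquad \Delta_k(S,M):=\sup\big\{C(W)-C_M(W)\ :\ S_k(W)\le S\big\}.
\end{equation*}
The second supremum runs over all alphabets, and the worst channel may depend on $M$. Randomized quantizers, such as the truncation of \cite{sutter15}, do not increase $C_M$, because mutual information is convex in the channel. For $k>1$, splitting the outputs of a large noiseless channel shows that $\Delta_k=\infty$. Thus $k=1$ is the critical exponent.

\introsection{Previous Work and Contributions}
The closest results concern channel degrading, where the input distribution and the input alphabet size $N$ are fixed. The worst-case loss of mutual information is then of order $M^{-2/(N-1)}$, with constants depending on $N$. The lower bound is due to Tal \cite{tal17} and the upper bound to Kartowsky and Tal \cite{kartowsky19}. Better constants and algorithms appear in \cite{bhatt21,ordentlich21} and, for symmetric binary-input channels, in \cite{zhao26}. Bhatt, Nazer, Ordentlich and Polyanskiy \cite{bhatt21} also study the fraction of mutual information that can be retained, and show that it can be arbitrarily small when $N$ is unrestricted. Adler, Tang and Polyanskiy \cite{adler22} quantize probability vectors under relative entropy loss with a number of bits proportional to $N$. Capacity under output quantization has been studied for particular channels, notably the Gaussian channel \cite{singh09,koch13}. None of these results gives a rate for $\Delta_1$, and we are not aware of an earlier one.

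We prove the following statements, all for capacity without input cost constraints.
\begin{enumerate}[(a)]
\item To guarantee a loss of at most $\eps$ for all channels with $S_1(W)\le S$, it is necessary and sufficient that
\[\ln M=\Big(\frac\kappa2+o(1)\Big)\frac{S-1}{\eps}\ln\frac1\eps\qquad(\eps\to0),\]
uniformly for $S$ bounded away from $1$ (Theorem~\ref{thm:high}). The number of letters is thus doubly exponential in the maximal leakage.
\item For $S\ge3$ and $M\le\e^S$ we give $\Delta_1(S,M)$ up to an error of $3\ln\ln S+6$ (Theorem~\ref{thm:low}). The same formula holds for the class of all channels with $N=S$ inputs. To first order, the loss falls to $\frac1\e\ln S$ at $M=S$ and stays there up to $M=\exp(S^{o(1)})$. It then follows a curve given by a delay equation.
\item For fixed $k\in(0,1)$ and $S>1$ we have $\Delta_k(S,M)=\Theta(M^{1-1/k})$, and truncation attains this order (Theorem~\ref{thm:poly}). For channels on $[0,1]$ with a fixed Lipschitz constant in total variation, the worst-case loss is $\Theta(1/\ln M)$ (Theorem~\ref{thm:lip}).
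\end{enumerate}
The upper bounds use classical tools: random sampling of inputs as in channel resolvability \cite{han93}, a power-law compander as in \cite{adler22}, and list decoding \cite{elias57}. The constant $1/\e$ is the minimax regret in the pricing problem of Bergemann and Schlag \cite{bergemann08}, and (b) rests on an extension of that problem. The lower bounds in (a) and (b) come from direct sums of channels whose components call for different numbers of input letters.

\introsection{Structure}
Section~\ref{sec:critical} treats the critical exponent, first for small and then for large losses. Section~\ref{sec:regular} treats polynomial tails and Lipschitz channels and revisits the Poisson example of \cite{sutter15}. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in Appendix~\ref{app:proofs}.

\introsection{Notation}
Information is measured in nats unless stated otherwise. We write $[N]:=\{1,\dots,N\}$, $a_+:=\max\{a,0\}$ and $\phi(u):=u\ln u$, with $\phi(0)=0$. The channel with a single output letter is denoted by $\mathsf O$, and $P_\lambda$ is a Poisson variable with mean $\lambda$. For $w:\X\to[0,\infty)$ we set $\Ent_p(w):=\E_p\phi(w)-\phi(\E_pw)$.

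\section{Channels with a Summable Envelope}\label{sec:critical}

\subsection{Preliminaries}
We use three standard facts, see \cite{cover06}. First, for every distribution $q$ on $\Y$,
\begin{equation}\label{eq:golden}
I(p,W)+D(pW\|q)=\sum_xp_xD(W_x\|q).
\end{equation}
Second, let $\pi_y$ be the posterior distribution of the input given the output $y$. For every quantizer $Q$ and all distributions $c_1,\dots,c_M$ on $\X$,
\begin{equation}\label{eq:posterior}
I(p,W)-I(p,QW)\le\sum_y(pW)(y)\,D(\pi_y\|c_{Q(y)}).
\end{equation}
Third, let $V_j$ be channels with a common input alphabet. The direct sum $W=\bigoplus_j\mu_jV_j$ draws $j$ with probability $\mu_j$ and outputs $j$ together with the output of $V_j$. If $Q_j$ is the restriction of $Q$ to the $j$-th component, then
\begin{equation}\label{eq:sum}
\begin{gathered}
S_k(W)=\sum_j\mu_j^kS_k(V_j),\qquad I(p,W)=\sum_j\mu_jI(p,V_j),\\
I(p,QW)\le\sum_j\mu_jI(p,Q_jV_j).
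\end{gathered}
\end{equation}

\subsection*{Channels with independent likelihood ratios}
Let $U\ge0$ be a random variable with finitely many values, mean $1$ and law $\nu$. Let $U_1,\dots,U_N$ be independent copies of $U$. Define a channel with input alphabet $[N]$ by
\begin{equation*}
V_U(u_1,\dots,u_N|x):=u_x\,\nu(u_1)\cdots\nu(u_N).
\end{equation*}
Clearly $S_1(V_U)\le\max U$. If $U$ equals $1/t$ with probability $t\in(0,1]$ and $0$ otherwise, we denote this channel by $B_t$. In that case $\E\phi(U)=\ln(1/t)$.

\begin{mylem}\label{lem:product}
Let $Q$ have $M$ levels. Put $Z:=Q(U_1,\dots,U_N)$ and $\hat U_x:=\E[U_x|Z]$, and let $D_x:=D((QV_U)_x\|P_Z)$, where $P_Z$ is the law of $Z$.
\begin{enumerate}[(i)]
\item $I(p,V_U)=\E\phi(U)-\E\phi(\sum_xp_xU_x)$. For uniform $p$ the subtracted term is at most $\ln(1+\Var(U)/N)$.
\item $D_x=\E\phi(\hat U_x)\le\E\phi(U)$ and $I(p,QV_U)\le\sum_xp_xD_x$.
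\item $\sum_xI(U_x;Z)\le\ln M$. For the channel $B_t$ this implies $\sum_xD_x\le t^{-1}\ln M$.
\end{enumerate}
\end{mylem}
\begin{proof}
For (i), apply \eqref{eq:golden} with $q=\nu^{\otimes N}$. By Jensen's inequality, $\E\phi(\xi)\le\ln\E\xi^2$ for every $\xi\ge0$ with mean $1$. For (ii), note that $(QV_U)_x$ has density $\hat U_x$ with respect to $P_Z$, and use Jensen's inequality and \eqref{eq:golden}. For (iii), independence gives $\sum_xI(U_x;Z)\le I(U_1,\dots,U_N;Z)\le\ln M$. Finally, $(QB_t)_x$ is the law of $Z$ given $U_x=1/t$, so $tD_x\le I(U_x;Z)$.
\end{proof}

\begin{myremark}[The input has to be adapted]
We have $S_1(B_{1/2})\le2$. Under the uniform input $I(p,B_{1/2})\to\ln2$ as $N\to\infty$, whereas $I(p,QB_{1/2})\le2\ln M/N$. So, unlike \eqref{eq:source}, a vanishing bound in terms of $S_1$ and $M$ cannot hold for each fixed $p$. The results of this section rely on changing the input distribution.
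\end{myremark}

\subsection{Approximation at High Resolution}
Define
\begin{equation*}
g(\lambda):=\E\Big[P_\lambda\ln\frac{P_\lambda}{\lambda}\Big],\qquad\kappa:=\sup_{\lambda>0}g(\lambda).
\end{equation*}
Expressions of this form describe the bias of the plug-in entropy estimator \cite{paninski03}. Numerically, $\kappa\approx0.5802$, attained near $\lambda=1.34$. The proofs only use $\frac12<\kappa\le1$. This follows from $g(1)>\e^{-1}(\ln2+\frac12\ln3+\frac16\ln4)>\frac12$ and from $\phi(u)\le u^2-u$.

\begin{mythm}\label{thm:high}
Let $M^\star(S,\eps)$ be the least $M$ with $\Delta_1(S,M)\le\eps$, and let $S_0>1$. As $\eps\to0$, uniformly in $S\ge S_0$,
\begin{equation}\label{eq:high}
\ln M^\star(S,\eps)=\Big(\frac\kappa2+o(1)\Big)\frac{S-1}\eps\ln\frac1\eps.
\end{equation}
In particular, for fixed $S>1$ and $M\to\infty$,
\begin{equation}\label{eq:high2}
\Delta_1(S,M)=\Big(\frac\kappa2+o(1)\Big)(S-1)\frac{\ln\ln M}{\ln M}.
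\end{equation}
The lower bounds hold already for channels with finite alphabets.
\end{mythm}
\begin{proof}
See Appendix~\ref{app:high}.
\end{proof}

The scheme that attains \eqref{eq:high} has two steps. It first restricts the input to $n$ sampled letters and then rounds the posterior distribution.

\begin{mylem}[Input sampling]\label{lem:sampling}
There are numbers $\kappa_n\to\kappa$ with the following property. For every $n\ge2$, every $W$ with $S_1(W)\le S$ and every $p$, some $\hat p$ with at most $n$ mass points satisfies
\[I(\hat p,W)\ge I(p,W)-\kappa_n\frac{S-1}n.\]
\end{mylem}
\begin{proof}
See Appendix~\ref{app:sampling}.
\end{proof}

\begin{mylem}[Posterior rounding]\label{lem:rounding}
Let $p$ have at most $n$ mass points and let $h>0$. Some quantizer with at most $(\e(1+1/h))^n$ levels satisfies $I(p,W)-I(p,QW)\le4h^2$.
\end{mylem}
\begin{proof}
Regard a posterior $\pi$ as a distribution on $[n]$ and record the integers $m_i:=\lfloor\sqrt{n\pi_i}/h\rfloor$. By Cauchy--Schwarz, $\sum_im_i\le n/h$. There are at most $\binom{\lfloor n/h\rfloor+n}{n}\le(\e(1+1/h))^n$ such vectors. Put $\hat\pi_i:=h^2(m_i+1)^2/n\ge\pi_i$, and let $c$ be the normalization of $\hat\pi$. Using $\ln u\le u-1$ twice, we get
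\[D(\pi\|c)=\sum_i\pi_i\ln\frac{\pi_i}{\hat\pi_i}+\ln\sum_i\hat\pi_i\le\sum_i\frac{(\hat\pi_i-\pi_i)^2}{\hat\pi_i}\le4\sum_i\big(\sqrt{\hat\pi_i}-\sqrt{\pi_i}\big)^2\le4h^2.\]
The claim follows from \eqref{eq:posterior}.
\end{proof}

\begin{myremark}[Origin of the constant]
The worst channel has two informative components. The first is $B_t$ with $t=\lambda/n$. It uses nearly all of the budget $S-1$ and costs about $g(\lambda)(S-1)/n$ if only $n$ inputs are used. The second uses little of the budget and has finely graded likelihood ratios. It forces the quantizer to spend about $\frac12\ln(1/\eps)$ nats on each input that is used.
\end{myremark}

\subsection{Approximation at Low Resolution}
Theorem~\ref{thm:high} concerns the range in which $\ln M$ is much larger than $S$. We now turn to $\ln M\le S$. For $\alpha\in[0,1]$ set
\begin{equation*}
\Psi(\alpha):=\begin{cases}1-\alpha,&\alpha\le\frac12,\\ \alpha\,\e^{1/\alpha-2},&\alpha\ge\frac12.\end{cases}
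\end{equation*}
For $\beta\in[0,1]$ let $\psi_\beta$ vanish on $(1,\infty)$ and satisfy
\begin{equation}\label{eq:psi}
\psi_\beta(u)=1+\int_u^1\frac{\psi_\beta(w+\beta)}w\drv w,\qquad0<u\le1.
\end{equation}
For $\beta>0$ this determines $\psi_\beta$ from right to left in steps of length $\beta$, and $\psi_0(u)=1/u$. Since $\psi_\beta\ge1$ on $(0,1]$, there is a unique $\Phi(\beta)\in[0,1)$ with
\begin{equation}\label{eq:Phi}
\int_{\Phi(\beta)}^1\psi_\beta(u)\drv u=1.
\end{equation}
Thus $\Phi(0)=\Psi(1)=1/\e$ and $\Phi(1)=0$. For $\frac12\le\beta<1$ one has $\psi_\beta(u)=1+(\ln\frac{1-\beta}u)_+$ on $(0,1]$, and \eqref{eq:Phi} gives
\begin{equation}\label{eq:omega}
\Phi(\beta)=\omega(1-\beta),
\end{equation}
where $\omega\approx0.3178$ is the root of $\omega(2-\ln\omega)=1$ in $(0,1)$.

\begin{mythm}\label{thm:low}
Let $S\ge3$.
\begin{enumerate}[(i)]
\item If $1\le M\le S$ and $M=S^\alpha$, then
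\[\big|\Delta_1(S,M)-\Psi(\alpha)\ln S\big|\le3\ln\ln S+6.\]
\item If $S<M\le\e^S$ and $\ln M=S^\beta$, then
\[-5\le\Delta_1(S,M)-\Phi(\beta)\ln S\le3\ln\ln S+6.\]
\end{enumerate}
The lower bounds hold already for channels with $\lfloor S\rfloor$ inputs and finitely many outputs.
\end{mythm}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

The proof reduces the problem to one about a single random variable $\ell\in[0,1]$, which stands for the information density divided by $\ln S$. Suppose that the sender uses about $S^{s+\beta}$ inputs and the quantizer lists about $S^\beta$ of them in order of likelihood. Roughly speaking, the list contains the true input when $\ell\ge s$, and it then conveys $\min\{\ell,s+\beta\}\ln S$ nats. This suggests the definitions
\begin{equation*}
\rho_\beta(s):=\E\big[\min\{\ell,s+\beta\}\ind{\ell\ge s}\big],\qquad
\Gamma(\alpha,\beta):=\sup_\ell\Big(\E\ell-\sup_{0\le s\le\alpha}\rho_\beta(s)\Big),
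\end{equation*}
where the outer supremum is over all laws on $[0,1]$. For $\beta=0$, the quantity $\rho_0(s)$ is the revenue from offering the price $s$ to a buyer with valuation $\ell$. The value $\Gamma(1,0)=1/\e$ is the one found in \cite{bergemann08}.

\begin{mylem}\label{lem:game}
For $\alpha,\beta\in[0,1]$ we have $\Gamma(\alpha,0)=\Psi(\alpha)$ and $\Gamma(1,\beta)=\Phi(\beta)$.
\end{mylem}
\begin{proof}
See Appendix~\ref{app:game}.
\end{proof}

\begin{mycor}[Channels with $N$ inputs]
For $N\ge3$, the supremum of $C(W)-C_M(W)$ over all channels with $N$ inputs obeys the bounds of Theorem~\ref{thm:low} with $S=N$. For $M=N$ it is $\frac1\e\ln N+O(\ln\ln N)$. It is $(\frac1\e+o(1))\ln N$ whenever $N\to\infty$ and $N\le M\le\exp(N^{o(1)})$.
\end{mycor}
\begin{proof}
A channel with $N$ inputs has $S_1(W)\le N$. Moreover, $0\le\rho_\beta-\rho_0\le\beta$, so Lemma~\ref{lem:game} gives $|\Phi(\beta)-1/\e|\le\beta$.
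\end{proof}

\begin{myremark}[Hard decisions]
For $M\le S$ the quantizer in the proof is a maximum likelihood decision among a subset of the inputs. To first order, the worst-case loss of this hard decision is therefore not improved by any quantizer with $N^{o(1)}$ output bits.
\end{myremark}

\section{Channels with Polynomial Tails and Lipschitz Channels}\label{sec:regular}
We return to the two kinds of assumption made in \cite{sutter15}. The mutual information can be written as $I(p,W)=\sum_y\Ent_p(W(y|\cdot))$. For $\E_pw>0$,
\begin{equation}\label{eq:ent}
0\le\Ent_p(w)\le\E_pw\,\ln\frac{\sup w}{\E_pw}\le\frac{\sup w}\e,\qquad\Ent_p(w)\le\frac{\Var_p(w)}{\E_pw}.
\end{equation}

\begin{myprop}\label{prop:merge}
Let $Q$ merge a set $\mathcal T\subseteq\Y$ into one letter and keep all other letters. Then, for every $p$,
\[0\le I(p,W)-I(p,QW)\le\frac1\e\sum_{y\in\mathcal T}f(y).\]
\end{myprop}
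\begin{proof}
The lower bound is data processing. The difference is at most $\sum_{y\in\mathcal T}\Ent_p(W(y|\cdot))$, and \eqref{eq:ent} applies to each term.
\end{proof}

Thus, if the tail is collected in one extra letter, the error \eqref{eq:source} can be replaced by $R_1(M)/\e$. Below the critical exponent, no quantizer has a better worst-case order than this form of truncation.

\begin{mythm}\label{thm:poly}
Let $0<k<1$ and $S>1$. There is $c=c(k,S)>0$ such that for all sufficiently large $M$,
\[c\,M^{1-1/k}\le\Delta_k(S,M)\le\frac{S^{1/k}}\e(M-1)^{1-1/k}.\]
The upper bound is achieved by keeping the $M-1$ letters with the largest envelope and merging the rest.
\end{mythm}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

Now let $\X=[0,1]$. In \cite{sutter15} each function $x\mapsto W(y|x)$ is assumed to be Lipschitz with a common constant. This alone does not improve the results of Section~\ref{sec:critical}. Any finite channel can be interpolated linearly, and its outputs can then be split until the constant is as small as desired. Neither step changes $S_1$, $C$ or $C_M$. We therefore consider the stronger condition
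\begin{equation}\label{eq:lip}
\sum_y|W(y|x)-W(y|x')|\le\Lambda|x-x'|,\qquad x,x'\in[0,1].
\end{equation}
It implies $S_1(W)\le1+\Lambda$. Its effect on the rate \eqref{eq:high2} is exactly to remove the factor $\ln\ln M$.

\begin{mythm}\label{thm:lip}
Let $\Lambda>0$. If $W$ satisfies \eqref{eq:lip} and $M\ge21$, then some quantizer with $M$ levels satisfies
\[I(p,W)-I(p,QW)\le\frac{2\Lambda+1}{\lfloor\frac13\ln M\rfloor}\qquad\text{for all }p.\]
Conversely, there is an absolute constant $c>0$ such that for all $M\ge M_0(\Lambda)$ some channel satisfying \eqref{eq:lip} has $C(W)-C_M(W)\ge c\Lambda/\ln M$.
\end{mythm}
\begin{proof}
See Appendix~\ref{app:lip}.
\end{proof}

The quantizers of this section do not depend on $p$. Their guarantees therefore remain valid under input cost constraints.

\subsection*{Discrete-Time Poisson Channel}
\begin{myex}
Let $W_x$ be the Poisson distribution with mean $x+1$, for $0\le x\le A$, and put $\lambda:=A+1$. For $y\ge\lambda$ the envelope is attained at $x=A$. Hence, for $M\ge\lambda$, the Chernoff bound gives
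\[R_1(M)=\Prob[P_\lambda\ge M]\le\e^{-\lambda}(\e\lambda/M)^M.\]
For $A=10^{1.4}$, that is $14$~dB, this yields $R_1(47)<1.2\cdot10^{-3}$. By Proposition~\ref{prop:merge}, $48$ output letters guarantee an error below $6.4\cdot10^{-4}$ bits. In \cite{sutter15}, $104$ letters are used to guarantee $6.7\cdot10^{-4}$ bits.
\end{myex}

\section{Conclusion and Future Work}\label{sec:conclusion}
The tail exponent of \cite{sutter15} separates three cases. The worst-case loss of capacity under optimal quantization decays polynomially in $M$ for $k<1$, is of order $\ln\ln M/\ln M$ for $k=1$, and is infinite for $k>1$. At the critical exponent we found the leading constant both for vanishing losses and for losses of order $\ln S$.

Three questions remain open. We have not determined the limiting loss when $S\to\infty$ with $\ln M$ proportional to $S$, which is the window between Theorems~\ref{thm:high} and~\ref{thm:low}. The constants in Theorems~\ref{thm:poly} and~\ref{thm:lip} are not claimed to be sharp. Finally, the schemes of Section~\ref{sec:critical} change the input distribution, so an average cost constraint would require an additional argument.

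\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}
We use the following facts about the convex order \cite[Section~3.A]{shaked07}. A variable in $[0,1]$ with mean $t$ is dominated by a Bernoulli variable with mean $t$, which in turn is dominated by $P_t$. Domination is preserved under sums of independent variables.

For $\Sigma\sim\mathrm{Bin}(n,t)$ put
\[g_n(t):=\E\Big[\Sigma\ln\frac\Sigma{nt}\Big],\qquad\kappa_n:=\max\Big\{\frac\kappa{1-n^{-1/2}},\ \frac12+\frac2{\sqrt n}\Big\}.\]
Since $\kappa>\frac12$, we have $\kappa_n\to\kappa$. We claim that
\begin{equation}\label{eq:gn}
g_n(t)\le\kappa_n(1-t),\qquad0<t\le1.
\end{equation}
Let $\lambda:=nt$. If $\lambda\le\sqrt n$, then $g_n(t)\le g(\lambda)\le\kappa$ and $1-t\ge1-n^{-1/2}$, which gives \eqref{eq:gn}. Suppose that $\lambda>\sqrt n$. For $d\ge-1$, Taylor's formula gives
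\[\phi(1+d)-d-\frac{d^2}2+\frac{d^3}6=\frac{d^4}3\int_0^1\frac{(1-s)^3}{(1+sd)^3}\drv s\le\frac{d^4}3.\]
The variance of $\Sigma$ is $\sigma^2=\lambda(1-t)$. Its third central moment is at most $\sigma^2$ in absolute value, and its fourth is at most $3\sigma^4+\sigma^2$. Taking $d=\Sigma/\lambda-1$, we obtain
\[g_n(t)=\lambda\,\E\phi(\Sigma/\lambda)\le\frac{\sigma^2}{2\lambda}+\frac{\sigma^2}{6\lambda^2}+\frac{3\sigma^4+\sigma^2}{3\lambda^3}\le(1-t)\Big(\frac12+\frac2\lambda\Big).\]
This proves \eqref{eq:gn}.

Let $\hat p$ be the empirical distribution of independent samples $X_1,\dots,X_n$ from $p$. Put $q:=pW$ and $\hat q:=\hat pW$. By \eqref{eq:golden},
\[\E I(\hat p,W)=I(p,W)-\E D(\hat q\|q).\]
If $q(y)>0$, the variables $W(y|X_i)/f(y)$ lie in $[0,1]$ and have mean $t_y:=q(y)/f(y)$. The convex order and \eqref{eq:gn} give
\[\E\Big[\hat q(y)\ln\frac{\hat q(y)}{q(y)}\Big]\le\frac{f(y)}ng_n(t_y)\le\frac{\kappa_n}n\big(f(y)-q(y)\big).\]
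Summing over $y$ shows that $\E D(\hat q\|q)\le\kappa_n(S-1)/n$. Some realization of $\hat p$ therefore has the required property. \qed

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}
Fix $\eta\in(0,1)$. Throughout, $\eps$ is smaller than a threshold that depends only on $\eta$ and $S_0$.

\emph{Upper bound.} Let $n:=\lceil(1+\eta)\kappa(S-1)/\eps\rceil$. Then $\kappa_n\le(1+\eta/2)\kappa$, so Lemma~\ref{lem:sampling} loses at most $(1-\eta/4)\eps$. Lemma~\ref{lem:rounding} with $h=\sqrt{\eta\eps}/4$ loses at most a further $\eta\eps/4$. This holds for every $p$, and hence
\[\ln M^\star(S,\eps)\le n\ln\Big(\e\Big(1+\frac4{\sqrt{\eta\eps}}\Big)\Big)=(1+\eta+o(1))\frac\kappa2\,\frac{S-1}\eps\ln\frac1\eps.\]

\emph{Lower bound.} Now let $n:=\lfloor(1-\eta)\kappa(S-1)/\eps\rfloor$, which tends to infinity uniformly in $S\ge S_0$. We show that
\begin{equation}\label{eq:goal}
\ln M\le(1-\eta)\frac n2\ln\frac1\eps\quad\Longrightarrow\quad\Delta_1(S,M)>\eps.
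\end{equation}
Since $\eta$ is arbitrary, this proves \eqref{eq:high}.

Recall that $g(\lambda)=\lambda\,\E\phi(P_\lambda/\lambda)$ and that $\phi$ is bounded below. By Fatou's lemma there are $\lambda>0$ and $\tau\in(0,1)$, depending only on $\eta$, such that
\begin{equation}\label{eq:choice}
\lambda\,\E\phi\big((1-\tau)P_\lambda/\lambda+\tau\big)>(1-\eta/2)\kappa.
\end{equation}
Set
\[\theta:=\tfrac12\min\{1,\eta(S_0-1)\},\qquad t:=\lambda/n,\qquad\delta:=(1-\eta/2)(S-1)t.\]
Then $\delta=O(\eps)$ uniformly in $S$, so we may assume that $t<1$ and $\delta\le\frac12$. Let $K:=\lceil\eps^{-1/2}\rceil$, and let $U$ be uniform on $\{(2j-1)/K:j\in[K]\}\subset(0,2)$. Consider the channel
\[W:=\theta V_U\oplus\delta B_t\oplus(1-\theta-\delta)\mathsf O\]
with $N\ge n$ inputs. By \eqref{eq:sum}, $S_1(W)\le1+\theta+\delta/t\le S$. By Lemma~\ref{lem:product}(i) we can choose $N$ so large that
\[C(W)\ge\theta\,\E\phi(U)+\delta\ln(1/t)-\eta^2\eps/4.\]

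Let $M$ satisfy the hypothesis of \eqref{eq:goal}, and suppose that $C(W)-C_M(W)\le\eps$. The alphabets are finite, so some pair $(p,Q)$ attains $C_M(W)$. Define $Z$ and $\hat U_x$ as in Lemma~\ref{lem:product} from the restriction of $Q$ to the first component. Let $T_1,\dots,T_N\in\{0,1/t\}$ be the independent variables that define $B_t$. By \eqref{eq:sum}, Lemma~\ref{lem:product} and data processing in the second component,
\begin{equation}\label{eq:two}
\theta\sum_xp_x\big(\E\phi(U_x)-\E\phi(\hat U_x)\big)+\delta\,\E\phi\Big(\sum_xp_xT_x\Big)\le\Big(1+\frac{\eta^2}4\Big)\eps.
\end{equation}
Both terms on the left are nonnegative. We show that the first forces $p$ to concentrate on $n$ letters, and that the second is then too large.

Put $d_x:=\E(U_x-\hat U_x)^2$. Since $\phi''\ge\frac12$ on $(0,2)$, we have $\E\phi(U_x)-\E\phi(\hat U_x)\ge d_x/4$. Thus $\sum_xp_xd_x\le8\eps/\theta$. By Markov's inequality, the set $\mathcal A:=\{x:d_x\le8\eps/(\theta\tau)\}$ has $p(\mathcal A)\ge1-\tau$.

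Add to $U_x$ an independent variable that is uniform on $[-1/K,1/K]$. The sum is uniform on $[0,2]$, and its mean squared distance from $\hat U_x$ is at most $d_x+\eps$. Data processing and the maximum entropy property of the Gaussian distribution give, for $x\in\mathcal A$ and small $\eps$,
\[I(U_x;Z)\ge\ln2-\tfrac12\ln\big(2\pi\e(d_x+\eps)\big)\ge\frac{1-\eta}2\ln\frac1\eps.\]
Lemma~\ref{lem:product}(iii) now implies $|\mathcal A|\le n$. Enlarge $\mathcal A$ so that it has exactly $n$ elements.

Let $\Sigma\sim\mathrm{Bin}(n,t)$ be the number of $x\in\mathcal A$ with $T_x\ne0$. By symmetry,
\[\E\Big[\sum_xp_xT_x\,\Big|\,\Sigma\Big]=1+p(\mathcal A)\Big(\frac\Sigma\lambda-1\Big).\]
The function $a\mapsto\E\phi(1+a(\Sigma/\lambda-1))$ is convex and nonnegative on $[0,1]$ and vanishes at $0$. It is therefore nondecreasing. Together with Jensen's inequality this yields
\[\E\phi\Big(\sum_xp_xT_x\Big)\ge\E\phi\big((1-\tau)\Sigma/\lambda+\tau\big)>\frac{(1-\eta/2)\kappa}\lambda.\]
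The last step holds for large $n$, by \eqref{eq:choice} and Fatou's lemma, because $\Sigma$ converges in law to $P_\lambda$. The second term of \eqref{eq:two} thus exceeds
\[\frac{(1-\eta/2)^2\kappa(S-1)}n\ge\frac{(1-\eta/2)^2}{1-\eta}\,\eps\ge\Big(1+\frac{\eta^2}4\Big)\eps.\]
This contradiction proves \eqref{eq:goal}.

\emph{Proof of \eqref{eq:high2}.} For $\eps=c\,\frac\kappa2(S-1)\frac{\ln\ln M}{\ln M}$, equation \eqref{eq:high} gives $\ln M^\star(S,\eps)\sim c^{-1}\ln M$. The function $\Delta_1(S,\cdot)$ is nonincreasing. So for large $M$ we have $\Delta_1(S,M)\le\eps$ if $c>1$, and $\Delta_1(S,M)>\eps$ if $c<1$. \qed

\subsection{Proof of Lemma~\ref{lem:game}}\label{app:game}
Write $G(u):=\Prob[\ell\ge u]$. Then
\[\E\ell=\int_0^1G(u)\drv u,\qquad\rho_\beta(s)=sG(s)+\int_s^{s+\beta}G(u)\drv u.\]

\emph{The case $\beta=0$.} Clearly $\Gamma(0,0)=1$. Let $\alpha>0$ and $c:=\sup_{s\le\alpha}sG(s)\in[0,\alpha]$. Then $G(u)\le\min\{1,c/\min\{u,\alpha\}\}$ on $(0,1]$. The right-hand side is itself the tail function of a law on $[0,1]$ with the same value of $c$. Integrating it gives
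\[\Gamma(\alpha,0)=\sup_{0<c\le\alpha}\Big(c\ln\frac\alpha c+c\,\frac{1-\alpha}\alpha\Big).\]
The expression is concave in $c$ and is maximal at $c=\min\{\alpha,\alpha\e^{1/\alpha-2}\}$. Its value there is $\Psi(\alpha)$.

\emph{The case $\alpha=1$.} The value for $\beta=0$ has just been found. For $\beta=1$ we have $\rho_1(0)=\E\ell$, so $\Gamma(1,1)=0$. Let $0<\beta<1$, and write $\psi:=\psi_\beta$ and $v:=\Phi(\beta)$. Since $\psi>1$ on $(0,1-\beta)$, we have $v>0$. By \eqref{eq:psi}, $\psi$ is nonincreasing and locally Lipschitz on $(0,1]$, and $s\psi'(s)=-\psi(s+\beta)$ almost everywhere. It follows that
\begin{equation}\label{eq:invariant}
s\psi(s)+\int_s^{s+\beta}\psi(u)\drv u=1,\qquad0<s\le1,
\end{equation}
because the left-hand side has derivative zero almost everywhere and equals $1$ at $s=1$.

For the lower bound take $G(u)=\min\{1,\psi(u)/\psi(v)\}$. By \eqref{eq:invariant}, $\rho_\beta(s)=1/\psi(v)$ for $s\in[v,1]$. Since $\ell\ge v$ almost surely, $\rho_\beta(s)\le\rho_\beta(v)$ for $s\le v$. By \eqref{eq:Phi}, $\E\ell=v+1/\psi(v)$. Hence $\Gamma(1,\beta)\ge v$.

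For the upper bound we choose $s$ at random. Let $\gamma$ vanish below $v$, and define it on $[v,1]$, in steps of length $\beta$, by
\[u^2\gamma(u)=v+\int_v^uw\,\gamma(w-\beta)\drv w.\]
Then $\gamma\ge0$, $\gamma(v)=1/v$, and $u\gamma'(u)+2\gamma(u)=\gamma(u-\beta)$ almost everywhere on $[v,1]$. As before, differentiation shows that $u\gamma(u)+\int_{u-\beta}^u\gamma(s)\drv s=1$ on $[v,1]$. By Fubini's theorem, every bounded measurable $\chi$ on $[v,\infty)$ that vanishes on $(1,\infty)$ satisfies
\begin{equation}\label{eq:adjoint}
\int_v^1\gamma(s)\Big(s\chi(s)+\int_s^{s+\beta}\chi(u)\drv u\Big)\drv s=\int_v^1\chi(u)\drv u.
\end{equation}
Taking $\chi=\psi$ and using \eqref{eq:invariant} and \eqref{eq:Phi}, we see that $\gamma$ is a probability density on $[v,1]$. Taking $\chi=G$ in \eqref{eq:adjoint}, for an arbitrary law of $\ell$, gives
\[\sup_{s\le1}\rho_\beta(s)\ge\int_v^1\gamma(s)\rho_\beta(s)\drv s=\int_v^1G(u)\drv u\ge\E\ell-v.\]
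Hence $\Gamma(1,\beta)\le v$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
Put $L:=\ln S>1$. In case (i) set $\beta:=0$, and in case (ii) set $\alpha:=1$. By Lemma~\ref{lem:game} it suffices to compare $\Delta_1(S,M)$ with $L\,\Gamma(\alpha,\beta)$.

\emph{Upper bound.} Let $S_1(W)\le S$, fix $p$, and put $q:=pW$. Let $\imath:=\ln(W(Y|X)/q(Y))$ be the information density, where $X\sim p$ and $Y\sim W_X$. For $u\ge0$, Markov's inequality gives
\[\Prob[\imath>L+u]\le\sum_yf(y)\;p\{x:W(y|x)>S\e^uq(y)\}\le\e^{-u}.\]
With $\ell:=\min\{1,\imath_+/L\}$ it follows that
\begin{equation}\label{eq:clip}
I(p,W)\le L\,\E\ell+1.
\end{equation}
We claim that for every $s\in[0,\alpha]$,
\begin{equation}\label{eq:list}
C_M(W)\ge L\rho_\beta(s)-1-\ln(32L^3).
\end{equation}
Since $2+\ln32<6$, the upper bounds follow from \eqref{eq:clip} and \eqref{eq:list}.

For $s\ge1-\beta$ we have $\rho_\beta(s)\le\rho_\beta(1-\beta)$, so we may assume that $s+\beta\le1$. Let $m:=1$ in case (i) and $m:=\lfloor S^\beta/L\rfloor\ge1$ in case (ii). In both cases $S^\beta/(2L)\le m\le S$. Let $n:=\lfloor S^{s+\beta}/(2L^2)\rfloor$. If $n=0$, then $L\rho_\beta(s)\le L(s+\beta)\le\ln(2L^2)$ and \eqref{eq:list} is trivial. Otherwise $n\ge S^{s+\beta}/(4L^2)$.

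Draw $X_1,\dots,X_n$ independently from $p$. Let $J$ be uniform on $[n]$, and transmit $X=X_J$. The quantizer sorts $[n]$ by decreasing likelihood $W(Y|X_j)$, breaking ties by index. It outputs the ordered list $Z$ of the first $\min\{m,n\}$ indices. It has at most $n^m$ levels, and $n^m\le M$: in case (i) because $n\le S^\alpha$, and in case (ii) because $n\le S$ and $mL\le\ln M$.

Let $R$ be the rank of $J$ in this ordering, and let $H:=\sum_{r\le m}1/r\le2L$. Given $Z$, assign the weight $1/(2n)$ to every index, and an additional $1/(2Hr)$ to the index in position $r$ of the list. These weights sum to at most $1$. So the conditional entropy of $J$ is at most the expected negative logarithm of its weight. Averaging over the samples, we get
\begin{equation}\label{eq:rank}
C_M(W)\ge I(J;Z|X_1,\dots,X_n)\ge\E\Big[\ind{R\le m}\ln\frac nR\Big]-\ln(4L).
\end{equation}

Condition on $(J,X,Y)$. By Markov's inequality, each of the other samples has likelihood at least $W(Y|X)$ with probability at most $\e^{-\imath}$. Hence the conditional mean of $R-1$ is at most $n\e^{-\imath}$, and
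\[R-1<Ln\e^{-\imath}\]
holds with conditional probability at least $1-1/L$. Suppose that this inequality holds, that $\ell\ge s$ and that $\ell>0$. Then $\imath\ge L\ell\ge Ls$. Therefore $R-1<S^\beta/(2L)\le m$, that is, $R\le m$. Moreover,
\[\frac nR\ge\frac12\min\Big\{n,\frac{\e^\imath}L\Big\}\ge\frac{S^{\min\{\ell,s+\beta\}}}{8L^2}.\]
The variable inside the expectation in \eqref{eq:rank} is always nonnegative, and the event $\ell=0$ contributes nothing to $\rho_\beta(s)$. So this expectation is at least
\[(1-1/L)L\rho_\beta(s)-\ln(8L^2)\ge L\rho_\beta(s)-1-\ln(8L^2).\]
This proves \eqref{eq:list}.

\emph{Lower bound.} Take any law of $\ell$ on $[0,1]$ and round $\ell$ down to a multiple of $1/L$. This lowers $L\,\E\ell$ by at most $1$ and does not increase $\rho_\beta$. From now on $\ell$ is the rounded variable, and $\mu$ is its finitely supported law. Consider
\[W:=\bigoplus_u\mu(u)\,B_{S^{-u}}\]
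with $N=\lfloor S\rfloor$ inputs, so that $S_1(W)\le N\le S$. By \eqref{eq:sum} and Lemma~\ref{lem:product}(i),
\begin{equation}\label{eq:cap}
C(W)\ge L\,\E\ell-\ln3.
\end{equation}

Define $\beta'$ by $S^{\beta'}=\max\{\ln M,L\}$. Then $\beta'=\beta$ in case (ii), and $L(\beta'-\beta)=\ln L$ in case (i). Fix $p$ and $Q$, and write $p_x=S^{-a_x}$ on the support of $p$. Fix $u$, and let $V:=Q_uB_{S^{-u}}$ be the corresponding quantized component. By Lemma~\ref{lem:product}, its divergences $D_x=D(V_x\|P_Z)$ satisfy
\[D_x\le Lu,\qquad\sum_xD_x\le S^{u+\beta'}.\]
Let $r$ be the average of $P_Z$, $pV$ and the uniform distribution on $[M]$. Then
\[D(V_x\|r)\le\ln3+\min\{D_x,\,La_x,\,\ln M\}.\]
The inputs with $a_x>u+\beta'$ contribute at most $1$ to $\sum_xp_xD_x$. Since $\alpha=\min\{1,\ln M/L\}$, identity \eqref{eq:golden} yields
\[I(p,V)\le1+\ln3+L\sum_xp_x\min\{u,a_x,\alpha\}\,\ind{u\ge a_x-\beta'}.\]
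Put $s_x:=\min\{(a_x-\beta')_+,\alpha\}$, which does not depend on $u$. Then
\[\min\{u,a_x,\alpha\}\,\ind{u\ge a_x-\beta'}\le\min\{u,s_x+\beta'\}\,\ind{u\ge s_x}.\]
Averaging over $u$ by means of \eqref{eq:sum}, we obtain
\[I(p,QW)\le1+\ln3+L\sum_xp_x\rho_{\beta'}(s_x)\le1+\ln3+L(\beta'-\beta)+L\sup_{s\le\alpha}\rho_\beta(s).\]
Combining this with \eqref{eq:cap} and the rounding error gives
\[\Delta_1(S,M)\ge L\,\Gamma(\alpha,\beta)-L(\beta'-\beta)-2-2\ln3.\]
Since $2+2\ln3<5$, both lower bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
\emph{Upper bound.} We use Stechkin's argument, see \cite{devore98}. A letter that is not among the $M-1$ letters with the largest envelope satisfies $f(y)^k\le S/(M-1)$. The sum of $f(y)=f(y)^kf(y)^{1-k}$ over these letters is thus at most $S\,(S/(M-1))^{1/k-1}$. Now apply Proposition~\ref{prop:merge}.

\emph{Lower bound.} All limits are for $M\to\infty$. Let $K:=2M$ and $n:=\lceil\ln^2M\rceil$. Choose functions $\sigma_1,\dots,\sigma_K:[n]\to\{\pm1\}$ such that, under the uniform distribution, all $\sigma_i$ and all $\sigma_i\sigma_j$ with $i\ne j$ have mean at most $(\ln M)^{-1/4}$ in absolute value. By Hoeffding's inequality and a union bound, random signs have this property with probability tending to $1$.

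Let $V$ be the channel that draws $i\in[K]$ uniformly and outputs $(i,\sigma_i(x))$. Then $S_k(V)\le2K^{1-k}$. Also $I(p,V)\le\ln2$ for every $p$, and $I(p,V)=\ln2-o(1)$ for uniform $p$. Let $\mathrm{Id}$ be the noiseless channel on $[n]$, and set
\[W:=\theta\,\mathrm{Id}\oplus\delta V\oplus(1-\theta-\delta)\mathsf O,\qquad\theta:=\Big(\frac{S-1}{2n}\Big)^{1/k},\quad\delta:=\Big(\frac{S-1}4\Big)^{1/k}K^{1-1/k}.\]
For large $M$ this is a channel. It satisfies $S_k(W)\le S$ and $C(W)\ge\theta\ln n+\delta(\ln2-o(1))$.

Consider $p$ and $Q$ with $I(p,QW)\ge\theta\ln n$. Let $Q'$ be the restriction of $Q$ to the outputs of $V$. By \eqref{eq:sum},
\[I(p,QW)\le\theta H(p)+\delta I(p,Q'V),\]
where $H(p)$ is the entropy of $p$. Hence $\ln n-H(p)\le(\delta/\theta)\ln2\to0$. By Pinsker's inequality, the total variation distance of $p$ from the uniform distribution tends to $0$. So there is $\zeta\to0$, independent of $p$ and $Q$, with the following property. Under $p$, the $2K$ indicators $(1\pm\sigma_i)/2$ have means at least $\frac12-\zeta$ and pairwise covariances at most $\zeta$.

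The columns of $V$ are these indicators divided by $K$. By \eqref{eq:ent}, a cell of $Q'$ with $m\ge1$ letters contributes at most
\[\frac1K\cdot\frac{m/4+m^2\zeta}{m(\frac12-\zeta)}\]
to $I(p,Q'V)$. There are at most $M$ cells, and their sizes sum to $2K$. Thus $I(p,Q'V)\le\frac14+o(1)$, and $C_M(W)\le\theta\ln n+\delta(\frac14+o(1))$. The loss is at least $\delta(\ln2-\frac14-o(1))$, which is of order $M^{1-1/k}$. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}
\emph{Upper bound.} We approximate each column of $W$ from above by a step function and encode its increments, as in classical metric entropy estimates \cite{kolmogorov61}. Let $n:=\lfloor\frac13\ln M\rfloor\ge1$. Write $w_y:=W(y|\cdot)$, and ignore letters with $w_y\equiv0$.

Let $v_{y,j}$ be the total variation of $w_y$ on $I_j:=[\frac{j-1}n,\frac jn]$, and let $a_{y,j}$ be its maximum there. Applying \eqref{eq:lip} to a common partition for finitely many $y$ at a time shows that $\sum_yv_{y,j}\le\Lambda/n$. Put
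\[h_y:=\frac1n\Big(w_y(0)+\sum_jv_{y,j}\Big),\qquad m_{y,j}:=\Big\lceil\frac{a_{y,j}}{h_y}\Big\rceil,\qquad Q(y):=(m_{y,1},\dots,m_{y,n}).\]
Then $\sum_yh_y\le(\Lambda+1)/n$. We have $a_{y,1}+\sum_{j<n}|a_{y,j+1}-a_{y,j}|\le nh_y$, and therefore
\[m_{y,1}+\sum_{j<n}|m_{y,j+1}-m_{y,j}|\le2n.\]
It follows that $Q$ takes at most $2^n\binom{3n}n\le16^n\le M$ values.

For each $x$ fix $j(x)$ with $x\in I_{j(x)}$, and put $\hat w_y(x):=h_ym_{y,j(x)}$. Then
\[0\le\hat w_y(x)-w_y(x)\le v_{y,j(x)}+h_y.\]
Given $p$, let $q_y:=\E_pw_y$ and $\hat q_y:=\E_p\hat w_y$. For $q_y>0$, the distribution $c(x):=p_x\hat w_y(x)/\hat q_y$ depends on $y$ only through $Q(y)$. Since $\hat w_y\ge w_y$,
\[q_yD(\pi_y\|c)\le q_y\ln(\hat q_y/q_y)\le\hat q_y-q_y.\]
Summing over $y$ and using \eqref{eq:posterior} bounds the loss by $(2\Lambda+1)/n$.

\emph{Lower bound.} Let $N:=\lceil\e^{20}\ln M\rceil$. For large $M$, Theorem~\ref{thm:low}(ii) applies with $S=N$ and $\beta\ge\frac12$. By \eqref{eq:omega} and $\omega>0.3$, we have $\Phi(\beta)\ln N=\omega\ln(N/\ln M)>6$. So some channel $V$ with $N$ inputs satisfies $C(V)-C_M(V)\ge1$.

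Let $\delta:=\Lambda/(2N)$, which is at most $1$ for large $M$. By \eqref{eq:sum}, the channel $\delta V\oplus(1-\delta)\mathsf O$ has loss at least $\delta$. Place its $N$ rows at equally spaced points of $[0,1]$, including the endpoints, and interpolate linearly. Any two rows are at $\ell_1$-distance at most $2\delta$, so \eqref{eq:lip} holds. The new rows are mixtures of the old ones, so $C$ and $C_M$ are unchanged. The loss is thus at least $\Lambda/(2N)\ge c\Lambda/\ln M$. \qed

\end{document}
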